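# Shaping Network Effects in Federated Learning: Exact Diminishing Returns and Their Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Network effects in federated learning (FL) can be negative, or can require a critical mass of clients, which obstructs self-financed incentive mechanisms. Existing work takes these effects as given. We show that, in the Gaussian linear model, the aggregation rule can remove both obstacles. We construct a network effect shaping (NES) rule under which every client's expected error is exactly non-increasing and supermodular in the set of participants, for every configuration of unknown client heterogeneity. With $N$ clients in dimension $d$, its root-mean-square error exceeds that of a minimax oracle by $O((d\log(Nd))^{1/4})$ noise units, on a scale where local training has error $\sqrt d$. We prove that this price is optimal for polynomially large populations, under a fourth-moment condition. Even with i.i.d. clients, diminishing returns force a squared-error floor of order $\sqrt{d\log N}$ on coalitions where a merely monotone rule achieves $O(\log N)$. The NES rule yields a model trading mechanism that is truthful for private costs, individually rational, socially efficient, and free of deficit.

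## 1 Introduction

The value of joining FL depends on who else joins. Li et al. [1, 2] quantified these **network effects** for uniform model averaging and found that they change sign as participation grows. They also proposed the model trading and sharing (MTS) framework, in which model customers finance the participants. Their payments are computed from known participation costs and a known level of heterogeneity.

A platform usually knows neither. With private costs, complementary participants can each demand the whole surplus, and efficiency then requires a subsidy (Example 1). This difficulty disappears if network effects are non-negative and diminishing, as is often assumed. But a platform that does not know which clients resemble each other must learn this from the same noisy data that it aggregates. It is unclear whether any accurate rule satisfies the assumption.

> **Key Question.** Can FL guarantee non-negative and diminishing network effects under arbitrary unknown heterogeneity, and at what cost in accuracy?

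Accuracy guarantees alone do not answer this question. Among $K$ identical clients with unit noise, one more client reduces the ideal error by about $d/K^2$. An error bound with a remainder of order $\sqrt d$ cannot determine even the sign of this effect once $K\gg d^{1/4}$. We need the signs of all first and second differences, for all coalitions and all parameters.

Our contributions are as follows.

- *Exact Shaping of Network Effects:* We construct a rule with non-negative and diminishing network effects in finite samples, without prior knowledge of heterogeneity. It approaches the minimax error with leading constant one (Theorem 2).
- *The Price of Diminishing Returns:* We prove a matching error floor for large populations (Theorem 3). Non-negativity alone does not cause this floor (Theorem 1 and Corollary 1).
- *Socially Efficient Mechanism Design:* For concave utilities, we obtain a dominant-strategy MTS mechanism for private costs that is financed entirely by model payments (Theorem 4).

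Section 2 discusses related work and Section 3 sets up the problem. Section 4 presents the results, Section 5 concludes, and the appendix contains the proofs.

## 2 Related Works

Hu et al. [3] modeled FL participation as a network effects game, and Li et al. [1, 2] analyzed non-monotonic effects. Donahue and Kleinberg [4] studied coalitions and optimal personalized weights when the heterogeneity variance is known. Other designs assume a concave accuracy function [5] or use submodularity of the coalition value as a hypothesis [6, 7]. That substitutes conditions control Vickrey–Clarke–Groves (VCG) payments is classical [8]; see [9] for procurement. Our payment formula is the classical one. Our contribution is a learning rule that satisfies its hypothesis.

Bousquet et al. [10], extending Pestov [11], made any classifier monotone in the size of one i.i.d. sample. We borrow their idea of degrading an output on purpose. Their result concerns first differences along a chain of sample sizes. Ours concerns first and second differences over all subsets of heterogeneous sources.

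The closest statistical work is by Blanchard et al. [12]. They aggregate means using estimated distances, approach an oracle minimax risk in high dimension, and encounter the same $d^{1/4}$ resolution. Chakraborty and Maity [13] study the cost of adapting to unknown biases. Shrinkage methods [14–17] can improve on local training. To our knowledge, none of these works gives exact diminishing returns across coalitions, or a lower bound caused by that requirement.

Our proofs use Stein's identity [14] and combine multiple shrinkage [15] with the $Q$-aggregation objective [18]. They also use a lattice argument of Topkis [19], a Pinsker-type argument [20], and the second-moment method for mixtures [21].

## 3 System Model and Problem Formulation

### 3.1 Heterogeneous Clients Modeling

Client $j\in\mathcal N=\{1,\dots,N\}$ has $D_j$ samples and an unknown parameter $\theta_j\in\mathbb R^d$. The local models are independent:

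$$X_j\sim \mathsf N(\theta_j,s_jI_d),\qquad s_j=\gamma^2/D_j .$$

This is the law of least squares under a normalized orthogonal design. The variances $s_j$ are known, and $\theta=(\theta_1,\dots,\theta_N)$ is arbitrary.

If the $\theta_j$ are drawn i.i.d. with total variance $\sigma^2$, uniform averaging over $K$ participants gives each of them the error studied in [1]:

$$\frac{d\gamma^2}{K^2}\sum_j\frac1{D_j}+\frac{K-1}{K}\sigma^2. \tag{1}$$

A *rule* gives client $i$ a personalized model $\delta_{i,S}$, computed from $X_i$, the models of the participants $S$, and independent randomness. Its error is

$$\epsilon_i(S;\theta)=\mathbb E\|\delta_{i,S}-\theta_i\|^2 .$$

We suppress $\theta$ when it is clear. A client's own model is always available for its own use, so $\epsilon_i(S)=\epsilon_i(S\setminus\{i\})$. When analyzing client $i$, we take $i\notin S$.

**Definition 1 (Network Effects).** The network effect of $j\notin S$ on $i$ is $\epsilon_i(S)-\epsilon_i(S\cup\{j\})$. A rule is *monotone* if this effect is non-negative for all $i,j,S,\theta$. It is *diminishing* if, in addition, the effect is non-increasing in $S$ for every $\theta$.

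Thus a rule is diminishing exactly when each gain $\epsilon_i(\emptyset)-\epsilon_i(S)$ is non-decreasing and submodular.

Our accuracy benchmark is an oracle that knows the distances $\beta_j=\|\theta_j-\theta_i\|$:

$$\rho_i(S;\beta)=\min_w\ \Big(\sum_jw_j\beta_j\Big)^2+d\sum_js_jw_j^2 . \tag{2}$$

Here $w$ ranges over probability vectors on $S\cup\{i\}$, and $\beta_i=0$. Proposition 1 shows that (2) is asymptotically the minimax error over all rules.

### 3.2 The MTS Framework with Private Costs

As in [1], clients abstain, join, or buy. A customer submits its local model only to personalize its purchase. A participant also contributes it to others, at a private cost $c_i\ge0$. Local models are submitted honestly, and delivered models are used as delivered.

Client $i$ has a known, concave, non-increasing utility $U_i$ on $[0,ds_i]$. We normalize $U_i(ds_i)=0$, the utility of local training. The parties share an arbitrary belief $P$ about $\theta$, independent of costs. Define

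$$V_i(S)=\mathbb E_PU_i(\epsilon_i(S;\theta)),\qquad V=\sum_iV_i,\qquad W(S)=V(S)-\sum_{j\in S}c_j .$$

The social welfare when everyone receives a model is $W(S)$. With model price $p_i$ and participation reward $r_i$, a customer earns $V_i(S)-p_i$. A participant earns $r_i-c_i$ in addition, and abstention earns zero.

**Example 1 (Critical Mass Forces a Deficit).** Take uniform averaging with identical $\theta_j$. Client 1 has $s_1=1$, utility $(d-\epsilon)_+$, and a prohibitive cost. Clients 2 and 3 have $s_j=3/2$ and no use for the model. Either one alone creates no value, while together they create $d/4$.

Suppose both have zero cost. In an efficient, truthful, individually rational mechanism, each could report almost $d/4$ and still be selected. Each must therefore receive at least $d/4$, although revenue is at most $d/4$.

### 3.3 Design Problem

> **Problem 1 (Joint Design of Network Effects and Incentives).** Find a diminishing rule with $\epsilon_i(\emptyset)=ds_i$ that minimizes the *price*
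> $$\sup_{i,S,\theta}\Big(\sqrt{\epsilon_i(S;\theta)}-\sqrt{\rho_i(S;\beta)}\Big).$$
> Then find truthful and individually rational payments that maximize $W$ without a deficit.

Throughout, $C$ denotes an absolute constant whose value may change.

## 4 Mechanism Design with Shaped Network Effects

We first construct the rule, then establish its statistical efficiency, and finally derive the mechanism.

### 4.1 Shaping the Network Effects of Client Participation

Fix a client $i$. In the lemmas and the construction, rescale so that $s_i=1$. Call a smooth field $g:\mathbb R^d\to\mathbb R^d$ *regular* if its Jacobian is bounded, $\|g\|\le2d$, and $|\operatorname{div}g|\le6d^2$. Write

$$\mathcal Gg=-\|g\|^2-2\operatorname{div}g .$$

**Lemma 1.** *Let $g$ be a regular field that may depend on data independent of $X_i$. Let $\Gamma$ be any statistic with $0\le\Gamma\le\mathcal Gg(X_i)$, and let $\zeta$ be an independent uniform unit vector. Then*

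$$\delta=X_i+g(X_i)+\sqrt{\mathcal Gg(X_i)-\Gamma}\;\zeta \tag{3}$$

*has error exactly $d-\mathbb E\Gamma$. Moreover, $\mathbb E\|\delta-\theta_i\|^4\le(64d^2)^2$.*

Lemma 1 lets us prescribe the gain over local training, provided that some field dominates it pointwise. We next supply such a field. For points $h_a$, probability weights $w$, and $\kappa\in(0,1]$, put

$$\bar h=\sum_aw_ah_a,\qquad V_w=\sum_aw_a\|h_a-\bar h\|^2,\qquad Q(x,w)=1+\|\bar h-x\|^2+\kappa V_w .$$

**Lemma 2.** *Consider a non-empty list of at most $M$ points, and let $\ell=\ln(eM)$. There is a regular field $g$ such that, for every $x$,*

$$\mathcal Gg(x)\ge H(x):=\frac{(d^2-15d\ell/\kappa)_+}{\min_wQ(x,w)}. \tag{4}$$

For an empty list, set $g=0$ and $H=0$. With $M$ fixed, adding points can only increase $H$. This already removes negative network effects from any training algorithm.

**Theorem 1.** *Let $\mathcal T$ be a family of $M$ non-empty coalitions excluding $i$, and let $h_T$ be any model trained by $T\in\mathcal T$. For each $\kappa\in(0,1]$, there is a monotone rule with $\epsilon_i(\emptyset)=ds_i$ and*

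$$\epsilon_i(S)\le\frac{ds_i\,b}{ds_i+b}+\frac{16s_i\ln(eM)}\kappa,\qquad b=\mathbb E\big[\|\bar h-\theta_i\|^2+\kappa V_w\big],$$

*for every $S$ and all fixed weights $w$ on $\{T\in\mathcal T:T\subseteq S\}$ with $b<\infty$.*

Diminishing returns are harder, because $H$ need not be submodular. We start from the structure of the oracle.

**Lemma 3.** *For every $\beta\ge0$ with $\beta_i=0$, the following hold.*

*(a) The gain $d-\rho_i(S;\beta)$ is non-decreasing and submodular in $S$, and*

$$\frac1{\rho_i(S;\beta)}=\min_{t\ge0}\Big\{t^2+\sum_{j\in S\cup\{i\}}\frac{(1-t\beta_j)_+^2}{ds_j}\Big\}. \tag{5}$$

*(b) For $S\neq\emptyset$, let $b$ be the minimum in (2) subject to $w_i=0$. Then $d-\rho_i=d^2/(d+b)$.*

*(c) At the minimizer of either problem, $\sum_jw_j\beta_j^2$ is at most the optimal value.*

Suppose each $\beta_j$ is estimated from $(X_i,X_j)$ alone. The estimated oracle gain is then submodular for every realization of the data. We will show that a slightly discounted version lies below $H$ outside a rare event. A small, strictly submodular term absorbs the violations on that event.

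> **Rule (Network Effect Shaping, NES).** Let $\bar s=\max_js_j$ and $\eta=C_1\sqrt{\ln(eNd)/d}$, where $C_1\ge4$ is a large absolute constant. If $\eta\bar s>1/8$, output $X_i$. Otherwise:
>
> 1. For each $j\in S$, compute
> $$v_j=X_j-X_i,\qquad u_j=\frac1{1+\|v_j\|^2},\qquad \hat\beta_j^2=\big((1+3\eta)\|v_j\|^2-d(1+s_j)\big)_+ .$$
> Put $\hat\beta_i=0$ and $A=\{j:\|v_j\|\le2d\}$.
> 2. Let $g_T$ and $H_T=H(X_i)$ come from Lemma 2 for the points $(X_j)_{j\in T}$, with $M=N$ and $\kappa=\eta$. Let $g^{(j)}$ be the field for the single point $X_j$, with $M=\kappa=1$.
> 3. Define
> $$G_T=(1-4\eta\bar s)\big(d-\rho_i(T;\hat\beta)\big),\qquad \Theta_S=\sum_{j\in S}u_j-\frac1{2N}\sum_{j,l\in S,\ j<l}u_ju_l .$$
> 4. Output (3) with
> $$g=(1-\eta)g_S+\frac\eta N\sum_{j\in S}g^{(j)},\qquad \Gamma_S=(1-\eta)\min\{G_{S\cap A},H_{S\cap A}\}+\frac\eta N\Theta_S .$$

The rule does not enumerate sub-coalitions. It needs two convex quadratic programs and a one-dimensional search over convex programs, each with at most $|S|+1$ variables.

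**Theorem 2 (Main Result).** *For all $d$, $N$ and data sizes, the NES rule is diminishing and has $\epsilon_i(\emptyset)=ds_i$. For all $i$, $S$ and $\theta$,*

$$\sqrt{\epsilon_i(S;\theta)}\le\sqrt{\rho_i(S;\beta)}+C\sqrt\Delta,\qquad \Delta=\frac{\gamma^2\sqrt{d\ln(eNd)}}{\min_jD_j}. \tag{6}$$

Of the four regions of network effects identified in [1], only the always non-negative one remains. The accuracy bound gives $\epsilon_i\le(1+o(1))\rho_i$ whenever $\rho_i/\Delta\to\infty$. With equal data sizes, this holds for every $\theta$ when $|S|+1=o(\sqrt{d/\ln(eNd)})$.

### 4.2 Statistical Efficiency of the NES Rule

We first verify that nonlinear rules cannot materially improve on the benchmark.

**Proposition 1.** *The minimax error over $\{\theta:\|\theta_j-\theta_i\|\le\beta_j\text{ for }j\in S\}$ lies between $\rho_i(S;\beta)/(1+9/\sqrt d)$ and $\rho_i(S;\beta)$.*

The benchmark gives no credit for biases that cancel. Under the prior behind (1), uniform weights bound its mean by (1) with $\sigma^2$ doubled.

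Some loss from cancellation is unavoidable in Problem 1. Take unit variances and $\theta_{2,3}=\theta_1\pm z$, with $\theta_1$ and $z$ independent Gaussians whose variance tends to infinity. The average gain that client 1 can obtain from either source alone tends to zero. By submodularity, so does its gain from both, although averaging the three models has error $d/3$.

We now show that the remainder in (6) is also necessary.

**Theorem 3.** *Let all $s_j=s$, and let $T_1,\dots,T_{2n}$ be disjoint groups of $k$ clients other than $i$. Consider any diminishing rule with $\mathbb E\|\delta_{i,S}-\theta_i\|^4\le(Bs)^2$ for all $S$ and $\theta$, where $B\ge d$. Suppose that $R:=nd/(200kB)^2\ge e$. Then, for some group $T_t$ and some configuration with $\theta_1=\dots=\theta_N$,*

$$\epsilon_i(T_t)\ge\frac s8\min\big\{d,\sqrt{d\ln R}\big\}.$$

The reason is as follows. If a useful group substantially reduces the error, diminishing returns require its first member to deliver at least a $1/k$ share of the reduction on average. This must hold even when that member joins many uninformative clients. Below the scale $\sqrt{d\ln R}$, the rule cannot detect that such a member is present.

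**Corollary 1.** *Let all $s_j=s$ and $Cd^7\le N\le e^d$. Among rules satisfying the moment bound with $B=64d^2$, the optimal price in Problem 1 is*

$$\Theta\big(\sqrt s\,(d\ln N)^{1/4}\big).$$

*Moreover, fix a maximal family of disjoint groups of $d$ clients other than $i$. Consider the worst error over these groups and over configurations with identical $\theta_j$. It is $O(s\ln N)$ for some monotone rule in this class, but $\Omega(s\sqrt{d\ln N})$ for every diminishing rule in it.*

The oracle error on these groups is below $s$. Allowing a constant multiple of the oracle error therefore does not remove the floor.

### 4.3 Socially Efficient Mechanism Design

Theorem 2 holds for each $\theta$, so submodularity survives both concave utilities and averaging over any belief. This makes VCG rewards affordable.

> **Mechanism (Truthful Model Trading and Sharing, TMTS).** Clients report costs $\hat c_i$. The platform chooses $S^*$ maximizing the reported welfare $\hat W$ and serves every client with the NES rule.
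>
> - Model price: $p_i=V_i(S^*)$.
> - Participation reward for $i\in S^*$: $r_i=\hat c_i+\hat W(S^*)-\max_{S\not\ni i}\hat W(S)$.

**Theorem 4.** *For every belief $P$, truthful reporting is a dominant strategy in TMTS. It gives each client a non-negative payoff and maximizes $W$. For all reports, $\sum_{i\in S^*}r_i\le\sum_ip_i$. If $x\mapsto U_i(x^2)$ is $\lambda_i$-Lipschitz, then under truthful reports*

$$W(S^*)\ge\max_S\Big\{\sum_i\mathbb E_PU_i(\rho_i(S;\beta))-\sum_{j\in S}c_j\Big\}-C\sqrt\Delta\sum_i\lambda_i .$$

The comparison is with a planner who knows the costs, has no budget constraint, and aggregates with the minimax oracle, whose error is counted as $\rho_i$. With linear utilities and equal data sizes, the loss is an $O((\ln(eNd)/d)^{1/4})$ fraction of $\sum_iU_i(0)$.

## 5 Conclusion

In Gaussian linear FL, one rule makes network effects non-negative and diminishing under every configuration of heterogeneity. Its price in accuracy is optimal for large populations, and it supports a truthful, efficient mechanism without subsidies.

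The results assume known Gaussian noise and personalized models. The mechanism may retain a surplus, and we do not claim that its choice of $S^*$ takes polynomial time. It does not cover strictly convex utilities such as the one in the experiments of [1], which can create complementarity by themselves. The optimal price for small populations, and for rules without a moment bound, remains open.

## Appendix: Proofs

We normalize $s_i=1$ in Sections A–F.

### A. Proof of Lemma 1

Condition on the data that determine $g$. Stein's identity $\mathbb E\langle X_i-\theta_i,g(X_i)\rangle=\mathbb E\operatorname{div}g(X_i)$ gives

$$\mathbb E\|X_i+g(X_i)-\theta_i\|^2=d-\mathbb E\,\mathcal Gg(X_i).$$

The last term of (3) is conditionally centered, so it adds $\mathbb E[\mathcal Gg(X_i)-\Gamma]$. Finally, $\|\delta-X_i\|\le2d+\sqrt{12}\,d\le6d$. The $L^4$ norm of $\delta-\theta_i$ is therefore at most $6d+(d(d+2))^{1/4}\le8d$. ∎

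### B. Proofs of Lemma 2 and Theorem 1

**Lemma 2.** If $\kappa d\le15\ell$, take $g=0$. Otherwise put $p=\kappa d/6>2\ell$ and

$$\nu(w)=1-\frac1p\sum_aw_a\ln w_a,\qquad \Phi(x)=\min_w\frac{Q(x,w)}{\nu(w)} .$$

Then $1\le\nu\le1+\ell/p\le3/2$ and $2/3\le\Phi\le\min_wQ$. With $v_a=h_a-x$ and $\bar v=\bar h-x$,

$$Q=1+(1-\kappa)\|\bar v\|^2+\kappa\sum_aw_a\|v_a\|^2,$$

which is convex in $w$.

*Smoothness.* For $\varphi>0$, the function $Q-\varphi\nu$ has a positive definite Hessian in $w$. Its unique minimizer lies in the relative interior of the simplex, because entropy has infinite slope at the boundary. By the implicit function theorem, the minimizer is smooth in $(x,\varphi)$. The minimum value has $\varphi$-derivative $-\nu<0$ and vanishes exactly at $\varphi=\Phi(x)$. Hence $\Phi$ and the optimal $w(x)$ are smooth. At this optimum,

$$Q=\nu\Phi,\qquad \nabla\Phi=-2\bar v/\nu .$$

*The Jacobian of $\bar h$.* Stationarity reads

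$$(\Phi/p)\ln w_a=-2(1-\kappa)\langle\bar v,v_a\rangle-\kappa\|v_a\|^2+\text{(a term independent of }a).$$

Differentiate in a direction $y$, denoting derivatives by dots. Multiply by $w_a(h_a-\bar h)$ and sum over $a$. Let $\Sigma$ be the covariance of the points under $w$, and let $z=\sum_aw_a(h_a-\bar h)\ln w_a$. We obtain

$$(\Phi/p)\,\dot{\bar h}+(\dot\Phi/p)\,z=2\Sigma y-2(1-\kappa)\Sigma\dot{\bar h}.$$

Thus the Jacobian of $\bar h$ is

$$J=\frac2\Phi\Big(I+\frac{2(1-\kappa)p}\Phi\Sigma\Big)^{-1}\Big(p\Sigma+\frac{z\bar v^\top}\nu\Big).$$

The function $t\mapsto\ln^2(et)$ is concave on $[1,\infty)$. Jensen's inequality gives $\sum_aw_a\ln^2w_a\le\sum_aw_a\ln^2(e/w_a)\le\ell^2$, so $\|z\|\le\ell\sqrt{V_w}$. The inverse matrix is a contraction. Therefore the nuclear norm satisfies

$$|\operatorname{tr}J|\le\|J\|_*\le\frac{2pV_w+2\ell\sqrt{V_w}\,\|\bar v\|}\Phi\le\frac{3pV_w+\ell\|\bar v\|^2}\Phi\le\frac{dQ}{2\Phi}\le d. \tag{7}$$

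*The field.* Take $g=d\,\bar v/\Phi$. Then

$$\operatorname{div}g=\frac{d(\operatorname{tr}J-d)}\Phi+\frac{2d\|\bar v\|^2}{\nu\Phi^2}.$$

Regularity follows from (7), $\|\bar v\|^2\le\nu\Phi$, and $\Phi\ge2/3$. Using (7) and $6p=\kappa d$,

$$\mathcal Gg\ge\frac{2d^2}\Phi-\frac{(d^2+4d+2d\ell)\|\bar v\|^2+d^2\kappa V_w}{\Phi^2}\ge\frac{2d^2-(d^2+6d\ell)\nu}\Phi .$$

Finally, $(d^2+6d\ell)\nu\le d^2+6d\ell/\kappa+9d\ell\le d^2+15d\ell/\kappa$. Since $\Phi\le\min_wQ$, this proves (4). ∎

**Theorem 1.** Apply Lemma 2 to $\{h_T:T\in\mathcal T,\ T\subseteq S\}$, and use (3) with $\Gamma=H(X_i)$. This statistic is pointwise non-decreasing in $S$, so the rule is monotone.

If $\kappa d\le15\ell$, the error is $d$ and the bound is immediate. Otherwise, $\mathbb EQ(X_i,w)=1+d+b$ by independence. Jensen's inequality yields

$$\mathbb E\Gamma\ge\frac{d^2-15d\ell/\kappa}{1+d+b}\ge\frac{d^2}{d+b}-1-\frac{15\ell}\kappa .$$

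Subtracting from $d$ proves the claim. ∎

### C. Proof of Lemma 3

(a) Optimizing the scale of a non-negative vector $y$ shows that

$$\frac1{\rho_i}=\max_{y\ge0}\Big\{2\sum_jy_j-\Big(\sum_jy_j\beta_j\Big)^2-d\sum_js_jy_j^2\Big\}.$$

Substitute $-a^2=\min_{t\ge0}(t^2-2ta)$ with $a=\sum_jy_j\beta_j$. The resulting objective is concave in $y$ and convex in $t$, and we may restrict each $y_j$ to $[0,1/(ds_j)]$. Exchanging maximum and minimum, and maximizing each coordinate, gives (5).

Let $t_S\ge t_T$ be minimizers in (5) for sets $S$ and $T$, relabeling if necessary. Use $t_S$ for $S\cup T$ and $t_T$ for $S\cap T$. Only the terms indexed by $T\setminus S$ change, and they do not increase. Thus $1/\rho_i$ is submodular, and it is clearly non-decreasing. Composition with the increasing concave function $x\mapsto d-1/x$ preserves these two properties.

(b) Giving total weight $t$ to $S$ shows that $\rho_i=\min_{t\in[0,1]}\{(1-t)^2d+t^2b\}=db/(d+b)$.

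(c) Put $a=\sum_jw_j\beta_j$. By optimality, $\beta_ja+ds_jw_j$ is constant on the support of $w$. Averaging under $w$ identifies this constant as the optimal value $\mathrm{OPT}$. If $a>0$, then $\beta_j\le\mathrm{OPT}/a$ on the support, so $\sum_jw_j\beta_j^2\le\mathrm{OPT}$. If $a=0$, the sum is zero. ∎

### D. Proof of Theorem 2

Put $\Delta'=\eta\bar sd=C_1\Delta$. If $\eta\bar s>1/8$, the error is constantly $d\le8\Delta'$, and all claims hold. Assume now that $\eta\bar s\le1/8$. Then $d\ge1024\bar s^2$, $d(1+s_j)\le d^2$, and $\eta\ge1/d$.

**Step 1: The rule is well defined.** The field $g$ is a convex combination of regular fields and the zero field, so it is regular. The operator $\mathcal G$ is concave, and $\mathcal Gg^{(j)}(X_i)\ge(d^2-15d)u_j\ge u_j$. Also, $H_S\ge H_{S\cap A}$ and $0\le\Theta_S\le\sum_{j\in S}u_j$. Hence

$$\mathcal Gg(X_i)\ge(1-\eta)H_S+\frac\eta N\sum_{j\in S}u_j\ge\Gamma_S\ge0 .$$

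Both $g$ and $\Gamma_S$ use only the models in $S\cup\{i\}$. Lemma 1 gives $\epsilon_i(S)=d-\mathbb E\Gamma_S$, and $\Gamma_\emptyset=0$.

**Step 2: A likely event.** For the analysis, define $v_j,u_j,\hat\beta_j$ for all $j\ne i$. Let

$$Z_j=v_j-\mathbb Ev_j,\qquad m_j^2=\mathbb E\|v_j\|^2=\beta_j^2+d(1+s_j).$$

Let $\mathcal E$ be the event that

$$|\langle v_j,v_l\rangle-\mathbb E\langle v_j,v_l\rangle|\le\eta m_jm_l\quad\text{for all }j,l\ne i .$$

Each deviation consists of two Gaussian terms with standard deviation at most $m_jm_l/\sqrt d$, plus the centered value of $\langle Z_j,Z_l\rangle$. The latter is a sum of $d$ i.i.d. centered variables with sub-exponential norm at most $Cm_jm_l/d$. Gaussian tails, Bernstein's inequality, and a union bound give, uniformly in $\theta$,

$$\Pr(\mathcal E^c)\le6N^2e^{-\eta^2d/C}=6N^2(eNd)^{-C_1^2/C}. \tag{8}$$

We take $C_1$ large enough that this is at most $1/d$.

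On $\mathcal E$, the definition of $\hat\beta_j$ gives

$$\beta_j^2+\eta m_j^2\le\hat\beta_j^2\le\beta_j^2+5\eta m_j^2. \tag{9}$$

By Cauchy–Schwarz, $\beta_j\beta_l+\eta m_jm_l\le\hat\beta_j\hat\beta_l$. Since $\mathbb E\langle v_j,v_l\rangle\le\beta_j\beta_l+d+ds_j\mathbf 1_{j=l}$, we have on $\mathcal E$

$$\langle v_j,v_l\rangle\le\hat\beta_j\hat\beta_l+d+ds_j\mathbf 1_{j=l}. \tag{10}$$

**Step 3: On $\mathcal E$, $G_T\le H_T$ for every $T$.** Both vanish for $T=\emptyset$. Otherwise, let $w$ attain the value $\hat b$ of Lemma 3(b) for $(T,\hat\beta)$. By (10), $\|\sum_jw_jv_j\|^2\le d+\hat b$. By the definition of $\hat\beta_j$ and Lemma 3(c),

$$V_w\le\sum_jw_j\|v_j\|^2\le\hat b+2d\bar s .$$

Therefore $Q(X_i,w)\le(1+3\eta\bar s)(d+\hat b)$. The numerator in (4) is at least $(1-\eta)d^2$, because $\eta^2d\ge16\ln(eN)$. Thus

$$H_T\ge\frac{1-\eta}{1+3\eta\bar s}\cdot\frac{d^2}{d+\hat b}\ge G_T .$$

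**Step 4: The rare event is negligible even for distant clients.** We claim that for all $j,l$, possibly equal,

$$\Pr(\mathcal E^c,\ j\in A,\ l\in A)\le\frac\eta{4dN^2}\,\mathbb E[u_ju_l]. \tag{11}$$

On $\mathcal E$ we have $u_j\ge1/(3m_j^2)$, so $\mathbb E[u_ju_l]\ge1/(18m_j^2m_l^2)$. On the event $j\in A$, we have $m_j\le\beta_j+d\le3d+\|Z_j\|$. Also, $\mathbb E\|Z_j\|^8\le Cd^8$. Hölder's inequality gives

$$m_j^2m_l^2\Pr(\mathcal E^c,\ j,l\in A)\le\mathbb E\big[\mathbf 1_{\mathcal E^c}(3d+\|Z_j\|)^2(3d+\|Z_l\|)^2\big]\le Cd^4\Pr(\mathcal E^c)^{1/2}.$$

By (8), a large absolute $C_1$ makes the right side at most $1/(72d^2N^2)$. Since $\eta\ge1/d$, this proves (11).

**Step 5: Exact shape.** Write

$$\Gamma_S=(1-\eta)(G_{S\cap A}-\Psi_S)+\frac\eta N\Theta_S,\qquad \Psi_S=(G_{S\cap A}-H_{S\cap A})_+\in[0,d].$$

Consider the first difference in $j\notin S$ and the mixed second difference in distinct $j,l\notin S$.

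- By Lemma 3(a), $G_{S\cap A}$ has non-negative first differences and non-positive second differences for every realization.
- The first difference of $\Psi$ has magnitude at most $d$. By Step 3, it vanishes unless $\mathcal E^c$ occurs and $j\in A$. The second difference has magnitude at most $2d$, and vanishes unless $\mathcal E^c$ occurs and $j,l\in A$.
- The first difference of $\Theta$ is at least $u_j/2$. Its second difference equals $-u_ju_l/(2N)$.

By (11), the first difference of $\mathbb E\Gamma_S$ is at least

$$\frac\eta{2N}\mathbb Eu_j-\frac\eta{4N^2}\mathbb Eu_j^2\ge0 .$$

Its second difference is at most

$$2d\cdot\frac\eta{4dN^2}\mathbb E[u_ju_l]-\frac\eta{2N^2}\mathbb E[u_ju_l]=0 .$$

Hence the rule is diminishing.

**Step 6: Accuracy.** Let $w$ attain $\rho=\rho_i(S;\beta)\le d$, and work on $\mathcal E$. If $j\notin A$, then $m_j^2\ge2d^2$ and hence $\beta_j^2\ge d^2$. By Lemma 3(c), the total weight on $S\setminus A$ is at most $1/d$.

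Move this weight to $i$. The square root of the objective in (2) is a norm in $w$, and it is coordinatewise non-decreasing for $w\ge0$. The move therefore increases it by at most $\sqrt d/d\le1$. By (9), $\hat\beta_j\le\sqrt{1+5\eta}\,\beta_j+\sqrt{10\Delta'}$. Consequently,

$$\sqrt{\rho_i(S\cap A;\hat\beta)}\le\sqrt{(1+5\eta)\rho}+\sqrt{10\Delta'}+1\le\sqrt\rho+7\sqrt{\Delta'} .$$

By Step 3, $\Gamma_S\ge d-\rho_i(S\cap A;\hat\beta)-5\Delta'$ on $\mathcal E$. Since $\Gamma_S\ge0$ everywhere,

$$\epsilon_i(S)\le(\sqrt\rho+7\sqrt{\Delta'})^2+5\Delta'+d\Pr(\mathcal E^c)\le(\sqrt\rho+10\sqrt{\Delta'})^2 .\qquad∎$$

### E. Proof of Proposition 1

The weighted average attaining (2) gives the upper bound.

For the lower bound we use the van Trees inequality [22]. In a Gaussian location model with Fisher information $\mathcal I\cdot I_d$, under a compactly supported $C^1$ prior density $\pi$, every estimator has Bayes squared error at least

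$$\frac{d^2}{d\,\mathcal I+\mathbb E\|\nabla\ln\pi\|^2}.$$

Fix $t>0$ and set $\theta_j=(1-t\beta_j)_+\xi$, with $\|\xi\|\le1/t$. These configurations are feasible, $\theta_i=\xi$, and $\mathcal I=\sum_j(1-t\beta_j)_+^2/s_j$.

Take $\pi(\xi)\propto(1-t^2\|\xi\|^2)_+^q$ with $q=1+\sqrt d$. Then $Y=t^2\|\xi\|^2$ has law $\mathrm{Beta}(d/2,q+1)$, and

$$\mathbb E\|\nabla\ln\pi\|^2=4q^2t^2\,\mathbb E\frac Y{(1-Y)^2}=\frac{q\,d(d+2q)}{q-1}t^2\le\Big(1+\frac9{\sqrt d}\Big)d^2t^2 .$$

Substitute, optimize over $t>0$, and apply (5). ∎

### F. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Let $F$ be the supremum of $\epsilon_i(T_t)$ over groups and configurations with identical $\theta_j$. Put

$$\tau=\min\Big\{\frac14,\sqrt{\frac{\ln R}{4d}}\Big\},\qquad \theta_i=\xi\sim\mathsf N(0,\tau I_d).$$

Order the groups uniformly at random and choose a uniform representative of each. Call the representatives $j_1,\dots,j_{2n}$, and let $S_m=\{j_1,\dots,j_m\}$.

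**Step 1: Uninformative clients.** In the *null* configuration, $\theta_j=0$ for all $j\ne i$. Let $f(m)$ be the average error of $S_m$ there. Given the data, $\xi$ is Gaussian with mean $\mu=\tau X_i/(1+\tau)$ and covariance $\tau I_d/(1+\tau)$. Hence

$$\frac{d\tau}{1+\tau}\le f(m)\le B .$$

By telescoping, we can fix $m\in\{n,\dots,2n-1\}$ with $f(m)-f(m+1)\le B/n$.

**Step 2: One useful group.** In the *planted* configuration, all members of the group $T$ containing $j_{m+1}$ instead have parameter $\xi$. The error of $S_m$ is unchanged. Also $\epsilon_i(T)\le F$, since this error depends only on the parameters in $T\cup\{i\}$. Monotonicity and diminishing returns give

$$\epsilon_i(S_m)-F\le\epsilon_i(S_m)-\epsilon_i(S_m\cup T)\le\sum_{j\in T}\big[\epsilon_i(S_m)-\epsilon_i(S_m\cup\{j\})\big].$$

Let $f^*$ be the average error of $S_{m+1}$ in the planted configuration. Averaging yields

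$$f(m)-F\le k\,(f(m)-f^*). \tag{12}$$

**Step 3: One useful member is hidden.** Condition on the unordered set $S=S_{m+1}$. Its planted member is uniform on $S$. The likelihood ratio of the planted law of $(\xi,X_i,X_S)$ to the null law is

$$\Lambda_\xi=\frac1{m+1}\sum_{j\in S}\exp\big(\langle\xi,X_j\rangle-\|\xi\|^2/2\big).$$

All expectations below are under the null. Define

$$a=\mathbb E[\Lambda_\xi-1\mid X_i,X_S],\qquad b=\mathbb E[(\xi-\mu)(\Lambda_\xi-1)\mid X_i,X_S].$$

Write $\delta=\delta_{i,S}$ and expand $\|\delta-\xi\|^2$ around $\mu$. Since $\mathbb E[\Lambda_\xi\mid\xi,X_i]=1$, the planted error minus the null error equals

$$\mathbb E\big[\|\delta-\mu\|^2a\big]-2\,\mathbb E\langle\delta-\mu,b\rangle. \tag{13}$$

Let $\xi'$ be a second, conditionally independent posterior draw. Integrating over $X_S$ gives

$$\mathbb E\big[(\Lambda_\xi-1)(\Lambda_{\xi'}-1)\mid\xi,\xi',X_i\big]=\frac{e^{\langle\xi,\xi'\rangle}-1}{m+1}.$$

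Corresponding coordinates of $\xi$ and $\xi'$ are jointly Gaussian, with variances $\tau$ and covariance $\omega=\tau^2/(1+\tau)$. Since $8\tau^2\le1/2$,

$$\mathbb Ee^{2\langle\xi,\xi'\rangle}=\big((1-2\omega)^2-4\tau^2\big)^{-d/2}\le(1-8\tau^2)^{-d/2}\le e^{8\tau^2d}\le R^2 .$$

The variable $\langle\xi-\mu,\xi'-\mu\rangle$ has mean zero and second moment at most $d$. Cauchy–Schwarz therefore gives

$$\mathbb Ea^2\le\frac Rn,\qquad \mathbb E\|b\|^2=\frac{\mathbb E\big[\langle\xi-\mu,\xi'-\mu\rangle e^{\langle\xi,\xi'\rangle}\big]}{m+1}\le\frac{\sqrt d\,R}n .$$

The $L^4$ norm of $\delta-\mu$ is at most $\sqrt B+(\tau^2d(d+2))^{1/4}\le2\sqrt B$. Applying Cauchy–Schwarz to (13) and averaging over $S$,

$$|f^*-f(m+1)|\le\big(4B+4\sqrt B\,d^{1/4}\big)\sqrt{R/n}\le8B\sqrt{R/n}=\frac{\sqrt d}{25k}. \tag{14}$$

**Step 4: Conclusion.** Put $y=\min\{d,\sqrt{d\ln R}\}\ge\sqrt d$. Then $f(m)\ge4d\tau/5\ge y/5$. Also $kB/n\le1/40000$, because $R\ge1$ and $B\ge d$. Combining (12) and (14),

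$$F\ge\frac y5-\frac{kB}n-\frac{\sqrt d}{25}>\frac y8 .\qquad∎$$

**Corollary 1.** The rules of Theorems 1 and 2 satisfy the moment bound by Lemma 1. Theorem 2 gives the upper bound on the price, since $\ln(eNd)=O(\ln N)$.

For the lower bounds, take $k=d$, $B=64d^2$, and $n=\lfloor(N-1)/(2d)\rfloor$. Then $R=\Omega(N/d^6)$. If the constant in $N\ge Cd^7$ is large enough, $R\ge N^{1/7}\ge e$. Theorem 3 gives error $\Omega(\sqrt{d\ln N})$ on a group whose oracle error is $d/(d+1)$.

Finally, apply Theorem 1 to the group averages, with $\kappa=1$ and all weight on one group. For identical $\theta_j$ we have $b=1$, so the error is at most $1+16\ln(eN)$. ∎

### G. Proof of Theorem 4

For each $\theta$, the utility $U_i(\epsilon_i(S;\theta))$ is a non-decreasing concave function of the non-decreasing submodular gain $ds_i-\epsilon_i(S;\theta)$. Thus each $V_i$, and hence $V$, is non-decreasing, submodular, and zero at $\emptyset$. In particular, serving every client is optimal.

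Whether or not it is selected, client $i$ has payoff

$$\mathbf 1_{i\in S^*}(\hat c_i-c_i)+\hat W(S^*)-\max_{S\not\ni i}\hat W(S).$$

The last term does not depend on its report. The other two equal the welfare of $S^*$ at costs $(c_i,\hat c_{-i})$. Truthful reporting maximizes this quantity and makes the payoff non-negative. If all clients report truthfully, $S^*$ maximizes $W$.

Using $S^*\setminus\{i\}$ in the maximum gives $r_i\le V(S^*)-V(S^*\setminus\{i\})$. By submodularity,

$$\sum_{i\in S^*}r_i\le V(S^*)=\sum_ip_i .$$

Finally, (6) and the Lipschitz condition give $U_i(\epsilon_i(S;\theta))\ge U_i(\rho_i(S;\beta))-C\lambda_i\sqrt\Delta$. Average over $P$, sum over $i$, subtract the costs, and maximize over $S$. ∎
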